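# Constraint Classification: The Exact Rate of Uniform Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, including the leading constant, how far the true error of a linear sorting function can exceed its training error. For $k$ classes in $\mathbb R^d$ and arbitrary partial orders as labels, the complexity term at error level $p$ is $(\frac12+o(1))\,kd\ln(k/p)$. This sharpens the growth function-based bounds of Har-Peled, Roth and Zimak, and we prove a matching lower bound in every dimension $d\ge3$. The main step shows that labels with quadratically many constraints are asymptotically no harder than labels with $k$ constraints.

## 1 Introduction

Many prediction tasks ask for an order among $k$ classes. Multiclass classification asks for the top class, multilabel classification for the top few, and ranking for the whole order. Har-Peled, Roth and Zimak [HRZ02] unified these tasks as *constraint classification*, where a label is a partial order and a hypothesis sorts the classes by $k$ linear scores. Their main theorem says that, with probability $1-\delta$ over a sample $P$ of size $m$, every hypothesis satisfies
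$$err(h)\le err(P,h)+\sqrt{4\,\frac{kd\log(2emk/d)+\log(4/\delta)}{m}}+\frac1m .$$
A companion theorem gives a faster rate for small training error.

Later work settles the order of magnitude of the additive bound. The error sets have VC-dimension $O(kd\log k)$, so chaining removes the $\log m$ [Tal94]. At error level $p$, the general theory gives a complexity term $O(kd\log k\cdot\log(2/p))$ [LLS01]. The lower bound for intersections of halfspaces [CMK19] shows that $kd\log k$ is needed for $d\ge5$, and a factor $\log(1/p)$ is needed already for one halfspace [KL26]. These results leave the constants undetermined. Specially chosen learners can beat uniform convergence [DS14, BHMZ20], but their guarantees cover only their own output. The framework of [HRZ02] allows any linear learning algorithm, and therefore calls for a bound on all hypotheses.

In this paper we find the exact form of that bound. For fixed $\delta$ and $k\to\infty$, uniformly in $d$ and $m$, every hypothesis satisfies
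$$err(h)\le err(P,h)+(1+o(1))\sqrt{\frac{kd\ln k}{4m}},$$
and $(1+o(1))\frac{kd}{2\varepsilon}\ln\frac k\varepsilon$ examples force every consistent hypothesis to have error at most $\varepsilon$. Both statements come from one relative entropy inequality. Its leading constant is optimal for every $d\ge3$ and every error level up to $1/2$. If labels have at most $c$ constraints, then $\min(c,k)$ replaces $k$ inside the logarithm.

The Upper Bound Theorem for polytopes [McM70] leads to the term $\frac12kd\ln c$. A partial order may need about $k^2/4$ constraints, and then this is twice the truth. Our main technical result shows that the dependence on $c$ stops at $c\approx k$.

Section 2 fixes the setting. In Section 3 we transform a sample into a polytope and count its vertices. In Section 4 we derive the generalization bound (Theorem 7) and the matching lower bound (Theorem 8).

## 2 The Learning Problem

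Throughout, $k\ge2$ and $D=(k-1)d$. The letter $C$ denotes an absolute constant whose value may change between occurrences. We write $\binom{n}{\le r}=\sum_{j\le r}\binom nj$, which is at most $(en/r)^r$ for $0<r\le n$.

**Definition 1 (Sorting and Errors)** Weights $w_1,\dots,w_k\in\mathbb R^d$ define a *linear sorting function* $h$. It orders the classes by decreasing $w_i\cdot x$, with ties going to the smaller index. A *label* $y$ is a set of pairs $(i,j)$ generating a strict partial order. The function $h$ *errs* on $(x,y)$ if it puts $j$ before $i$ for some $(i,j)\in y$. Its true error is $err(h)$, and its error rate on a sample $P$ is $err(P,h)$.

We assume that labels have at most $c\ge1$ pairs. Multiclass classification and ranking have $c=k-1$, while $c=\binom k2$ is no restriction. Subtracting $w_k$ from all weights, we take $w_k=0$ and view $w$ as a point of $\mathbb R^D$.

**Definition 2 (Deviation)** Let $\phi(x)=x(1-x)$ for $x\le\frac12$ and $\phi(x)=\frac14$ otherwise. For $0\le q<p\le1$ put
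$$I(q,p)=\int_q^p\frac{x-q}{\phi(x)}\,dx,$$
and put $I(q,p)=0$ for $q\ge p$.

For $q<p\le\frac12$, this is the binary relative entropy $\mathrm{kl}(q\|p)$, and it never exceeds $\mathrm{kl}(q\|p)$. Let $\Delta=p-q>0$. Since $\phi$ is nondecreasing, $x/4\le\phi(x)\le x$, and $(x-q)/x\le\Delta/p$ on $[q,p]$, we have
$$\frac{\Delta^2}{2\phi(p)}\le I(q,p)\le\frac{4\Delta^2}{p},\qquad I(0,p)\ge p. \tag{1}$$

**Lemma 1.** *Let $q<p$ and $\beta>0$. If $q',p'\in[0,1]$ satisfy $p'\le(1+\beta)p$ and $p'-q'\ge(1-\beta)(p-q)$, then $I(q',p')\ge(1-25\sqrt\beta)\,I(q,p)$.*

*Proof.* We may assume $\beta<1/625$ and, by monotonicity, $p'-q'=(1-\beta)\Delta$. For $0<z\le\Delta$ let $x=q+z$ and $x'=q'+(1-\beta)z$. Then $x'\le x+2\beta p$ and
$$I(q',p')=(1-\beta)^2\int_0^\Delta \frac{z\,dz}{\phi(x')}.$$
As $\phi(x)/x$ is nonincreasing, $\phi(x')\le\phi(x)(1+2\beta p/x)\le\phi(x)(1+2\beta\Delta/z)$. Using $1/(1+a)\ge1-\sqrt a$, the integral is at least
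$$I(q,p)-\frac{4\Delta}p\int_0^\Delta\sqrt{2\beta\Delta/z}\,dz=I(q,p)-\frac{8\sqrt{2\beta}\,\Delta^2}{p}\ge(1-23\sqrt\beta)I(q,p).$$
Multiplying by $(1-\beta)^2$ gives the claim. ∎

## 3 Counting

### 3.1 Transformation to a Polytope

**Definition 3 (Polytope of a Sample)** Consider examples $(x_t,y_t)$ with $x_t\ne0$. A *constraint* is a triple $f=(i,j,t)$ with $(i,j)\in y_t$. Its *tail* is $i$ and its *head* is $j$. Given a real *offset* $b_f$, its *slack* at $w$ is $(w_i-w_j)\cdot x_t-b_f$, and it is *tight* if the slack is zero. Let $K_t$ be the set where all constraints of example $t$ have nonnegative slack. The *polytope of the sample* is the intersection of all the $K_t$ with an axis-parallel box.

We always take the offsets and the $2D$ numbers defining the box to be linearly independent over the field generated by the coordinates of the $x_t$. This has two consequences.

First, the hyperplanes are in *general position*: any of them that share a point have linearly independent normals. A nonempty polytope cut out by them is therefore simple. Its faces correspond to the sets of defining hyperplanes that meet in it.

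Second, the nonzero slacks at a vertex are distinct, because the vertex is a combination, over the field, of the numbers defining its own $D$ hyperplanes.

The next lemma is the core of Seidel's proof of the Upper Bound Theorem.

**Lemma 2 ([Sei95]).** *If a simple $D$-polytope has $V$ vertices and $F$ faces of codimension at most $D/2$, then $V/2\le F\le2^DV$.*

*Proof.* Fix a generic height function. At each vertex, at least half of the edges go up or at least half go down. Those edges span a face of codimension at most $D/2$, of which the vertex is the lowest or the highest point. Conversely, every face has a vertex, and a vertex lies in $2^D$ faces. ∎

In Sections 3.2 and 3.3, $k$ exceeds a large absolute constant, and $\Pi$ is the polytope of at most $D$ examples with arbitrary labels.

### 3.2 Witness Graphs

A constraint can be tight only if the score of its tail is low and the score of its head is high. We measure low and high against a few reference classes.

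**Definition 4 (Witness Graph)** Consider a loopless multigraph whose edges are the constraints. Each node $g$ has a positive integer *capacity* $\mathrm{cap}(g)$ and a *region*, which is a closed halfspace or all of $\mathbb R^D$. The node is *active* at the points of its region. This is a *witness graph* for a set $\mathcal W$ of vertices of $\Pi$ if, at every $w\in\mathcal W$:

1. both ends of every tight constraint are active;
2. every node $g$ has at most $\mathrm{cap}(g)$ edges whose other end is active.

**Lemma 3.** *The vertices of $\Pi$ can be split into at most $C^D$ sets, each having a witness graph of total capacity at most $D\Gamma$, where $\Gamma=Ck\ln^3k$.*

*Proof.* We build a graph for each vertex $w$ and then count the graphs that arise. Choose $A,B\subseteq\{1,\dots,k\}$ independently, including each class in each set with probability $1/\ln k$.

*Nodes.* For $f=(i,j,t)$ put
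$$\theta_f=b_f+\min_{l}\,\bigl(w_l\cdot x_t-b_{(l,j,t)}\bigr),$$
where $l$ ranges over the classes in $A$ for which $(l,j,t)$ is a constraint. An empty minimum is $+\infty$. Call $f$ *tail-critical* if $w_i\cdot x_t\le\theta_f$. This means that its slack is at most that of every such $(l,j,t)$. In particular, tight constraints are tail-critical.

For fixed $(j,t)$, order the non-tight constraints with head $j$ by slack. None after the first one with tail in $A$ is tail-critical. So the expected number of tail-critical constraints is at most $D+Dk\ln k$.

For each $(i,t)$, list the constraints of example $t$ with tail $i$ by nonincreasing $\theta_f$, breaking ties by the head. The tail-critical ones form a prefix. Make one *tail node* for each nonempty block of positions $[2^r,2^{r+1})$, $r\ge0$, and let it be an end of every constraint in the block. Suppose the block starts with $f=(i,j,t)$, and let $l$ be the least minimizer in $\theta_f$. The region of the node is
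$$\{v:\ v_i\cdot x_t\le b_f+v_l\cdot x_t-b_{(l,j,t)}\},$$
or $\mathbb R^D$ if $\theta_f=\infty$. Thus the node is active at $w$ exactly when $f$ is tail-critical. Every tail-critical constraint has an active tail node. The number of constraints with an active tail node is at most twice the number of tail-critical ones.

Define *head-critical* constraints and *head nodes* by the same construction, with all pairs reversed and all weights negated. Each constraint joins its tail node to its head node, and property 1 holds.

*Capacities.* For a pair $(i,t)$, let $N$ count the constraints $(i,j,t)$ whose head node is active at $w$. Let $N'$ count those among them with $j\in B$. Give every tail node of $(i,t)$ the capacity
$$\lceil2N'\ln k+24\ln^2k\rceil.$$
If this is less than $N$, call the pair *deficient* and use capacity $k$ instead. Deficiency requires $N>24\ln^2k$ and $N'<N/(2\ln k)$. By Chernoff's bound, its probability given $A$ is at most $k^{-3}$. Treat head nodes symmetrically. Property 2 now holds.

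By Markov's inequality, we can choose $A$ and $B$ so that:

- $|A\cup B|\le8k/\ln k$;
- the numbers of tail-critical and head-critical constraints sum to at most $16Dk\ln k$;
- there are at most $8D/k^2$ deficient pairs of the two kinds.

The numbers $N'$ then sum to at most $32Dk\ln k$. There are at most $2Dk$ pairs, each with at most $1+\log_2k$ nodes. So the total capacity is at most $CDk\ln^3k$.

*Counting the graphs.* There are at most $4^k$ choices of $(A,B)$ and $(ek^3)^{8D/k^2}$ choices of the deficient pairs. Both are at most $C^D$. Given these, the graph, regions and capacities are determined by the minimizers, the orders of the lists, and the activity of the nodes that belong to classes in $B$. These in turn are determined by the signs of the affine functions
$$(w_l-w_{l'})\cdot x_t+\beta,\qquad l,l'\in A\cup B,$$
where $\beta$ is a signed sum of at most four offsets of example $t$. There are at most $Dk^{11}$ such functions, in at most $16D/\ln k$ variables. A family of $M$ affine functions in $r\le M$ variables has at most $\sum_{j\le r}2^j\binom Mj\le(2eM/r)^r$ sign vectors. Here this is at most $(k^{12})^{16D/\ln k}\le C^D$. Grouping the vertices by their graph finishes the proof. ∎

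### 3.3 A Potential Function

Let $\mathcal A$ be a finite family of open halfspaces in general position. Let $\mathrm{In}(v)$ be the set of members containing the point $v$, and $\mathrm{On}(v)$ the set of members whose boundary contains $v$. A *vertex of $\mathcal A$* is a point with $|\mathrm{On}(v)|=D$.

**Definition 5 (Potential)** Let $J\subseteq\mathcal A$ be such that $\Omega_J=\bigcap_{a\in J}\bar a$ is bounded. For *rates* $\pi:\mathcal A\to[0,1]$ and $s\in[1,2]$, put
$$\Phi_s(J,\pi)=\sum_{v}\ \prod_{a\in \mathrm{On}(v)\setminus J}\pi_a\ \cdot\ \exp\Bigl(-s\sum_{a\in \mathrm{In}(v)\setminus J}\pi_a\Bigr),$$
where $v$ ranges over the vertices of $\mathcal A$ in $\Omega_J$.

**Lemma 4.** *(a) If $\pi\le\pi'\le\lambda(\pi+\nu)$ for rates $\pi,\pi'$, a number $\lambda\ge1$ and a function $\nu\ge0$, then*
$$\Phi_s(J,\pi')\le64^D\lambda^{D/2}e^{\sum_a\nu_a}\,\Phi_s(J,\pi).$$
*(b) If $\epsilon>0$ and $s+\epsilon\le2$, then*
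$$\sum_{a\notin J}\pi_a\,\Phi_{s+\epsilon}(J\cup\{a\},\pi)\le e^2(D+1/\epsilon)\,\Phi_s(J,\pi).$$

*Proof.* (a) Put each $a\notin J$ in a set $R$ independently with probability $1-e^{-s\pi_a}\in[\pi_a/2,2\pi_a]$. Then $Q=\Omega_J\setminus\bigcup R$ is empty or a simple polytope. Its expected number of vertices is within a factor $2^D$ of $\Phi_s(J,\pi)$.

For $S\subseteq\mathcal A$, let $G_\pi(S)$ be the probability that some $v\in Q$ has $S\subseteq\mathrm{On}(v)$. This event does not depend on $R\cap S$. So the expected number of faces of $Q$ of codimension at most $D/2$ is within a factor $2^D$ of
$$\Psi(\pi)=\sum_{|S|\le D/2}G_\pi(S)\prod_{a\in S\setminus J}\pi_a .$$
By Lemma 2, $\Psi(\pi)$ and $\Phi_s(J,\pi)$ are within a factor $8^D$ of each other.

The probability $G_\pi(S)$ can only decrease when $\pi$ or $S$ grows. Bound $\pi'_a$ by $\lambda(\pi_a+\nu_a)$, expand the products, and drop from the argument of $G_\pi$ the members that contribute a factor $\nu_a$. This gives $\Psi(\pi')\le\lambda^{D/2}\Psi(\pi)\prod_a(1+\nu_a)$, and (a) follows.

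(b) Fix $v$, let $\tau$ be its term in $\Phi_s(J,\pi)$, and let $z=\sum_{a\in\mathrm{In}(v)\setminus J}\pi_a$. On the left side, $v$ occurs only for $a\in\mathrm{On}(v)\cup\mathrm{In}(v)$. The members of $\mathrm{On}(v)$ contribute at most $D\tau$. Those of $\mathrm{In}(v)$ contribute at most $e^2ze^{-\epsilon z}\tau\le e^2\tau/\epsilon$. ∎

The next proof alternates between the two parts of Lemma 4. Its use of rare events to shrink a set of candidates follows the halving algorithm [Lit88] and the container method [KW82].

**Lemma 5.** *If a set $\mathcal W_0$ of vertices of $\Pi$ has a witness graph of total capacity at most $D\Gamma$, with $\Gamma$ as in Lemma 3, then*
$$|\mathcal W_0|\le k^{D/2}\exp\bigl(CD(\ln k)^{2/3}\bigr).$$

*Proof.* Assume $\mathcal W_0\neq\emptyset$. There are at most $Dk^2$ constraints, so $|\mathcal W_0|\le k^{3D}$. Set
$$\lambda=e^{(\ln k)^{1/3}},\qquad K=\bigl\lceil e^{(\ln k)^{2/3}}\bigr\rceil,\qquad \rho_\ell=\frac{\lambda^\ell}{K\Gamma},\qquad\epsilon=\frac1{3D\ln k}.$$
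Let $L$ be the largest integer with $\rho_L\le1$. Then $1\le L\le2(\ln k)^{2/3}$ and $\rho_L>1/\lambda$.

The family $\mathcal A$ has three kinds of members:

- the $2D$ open halfspaces whose closures intersect in the box;
- for each constraint, the halfspace where its slack is negative;
- for each node $g$, exactly $K\,\mathrm{cap}(g)$ *copies* of its region.

A copy is an open halfspace that contains the same points of $\mathcal W_0$ as the region and has none on its boundary. Choosing the copies generically keeps $\mathcal A$ in general position.

We maintain a level $\ell$, a number $s$, a set $J\subseteq\mathcal A$, a nonempty set $\mathcal W\subseteq\mathcal W_0\cap\Omega_J$, and a set of *frozen* nodes. Initially $\ell=0$, $s=1$, $J$ consists of the box halfspaces, $\mathcal W=\mathcal W_0$, and no node is frozen. The rates are as follows.

- Copies of an unfrozen node have rate $\rho_\ell$.
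- Copies of a frozen node keep the rate they had when it was frozen.
- A constraint has rate $\rho_\ell/(LK)$ if both its ends are frozen, and $k^{-2}$ otherwise. For large $k$ the first value is the larger.
- Box halfspaces have rate $0$.

The *load* of $w$ is the total rate of the copies of unfrozen nodes active at $w$. We keep the invariant that every $w\in\mathcal W$ has load at most $D$. It holds initially, because all copies together have rate at most $D$.

We follow the ratio $\Phi_s(J,\pi)/|\mathcal W|$. With zero rates the potential is $2^D$, and the initial rates sum to at most $2D$. Lemma 4(a), applied with multiplier $1$, shows that the ratio starts at no more than $C^D/|\mathcal W_0|$.

Call a node *common* if it is active at $|\mathcal W|/K$ or more points of the current $\mathcal W$, and *rare* otherwise. The *rare load* of $w$ is the part of its load that comes from rare nodes. Until $\ell=L$, we take one of two steps.

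*Splitting step.* Suppose at least half of $\mathcal W$ has rare load above $D/\lambda$. Summing over the copies $a$ of rare unfrozen nodes, none of which is in $J$, we get
$$\sum_a\pi_a|\mathcal W\cap a|\ge\frac{D|\mathcal W|}{2\lambda}.$$
Comparison with Lemma 4(b) gives such a copy $a$ with $\mathcal W\cap a\ne\emptyset$ and
$$\frac{\Phi_{s+\epsilon}(J\cup\{a\},\pi)}{|\mathcal W\cap a|}\le C\lambda\ln k\cdot\frac{\Phi_s(J,\pi)}{|\mathcal W|}.$$
Add $a$ to $J$, replace $\mathcal W$ by $\mathcal W\cap a$, and increase $s$ by $\epsilon$.

This divides $|\mathcal W|$ by more than $K$, so there are at most $3D(\ln k)^{1/3}$ splitting steps. In particular $s+\epsilon\le2$ throughout. Together these steps multiply the ratio by at most $\exp(CD(\ln k)^{2/3})$.

*Freezing step.* Otherwise, freeze all common nodes, delete the points of rare load above $D/\lambda$, and increase $\ell$ by one. At least half of $\mathcal W$ remains, and the invariant is preserved.

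We count the constraints that now have both ends frozen for the first time. Let $\ell$ and $\mathcal W$ denote their values before the step. Averaging the invariant over $\mathcal W$ gives
$$\sum_{g\text{ newly frozen}}\mathrm{cap}(g)\le D/\rho_\ell .$$
Averaging property 2 shows that, at any moment, a node $g$ has at most $K\,\mathrm{cap}(g)$ edges to common nodes. There are at most $L$ freezing steps, so it has at most $LK\,\mathrm{cap}(g)$ edges to frozen nodes. The number of constraints in question is therefore at most $LKD/\rho_\ell$.

Put $\nu=\rho_\ell/(LK)$ on these constraints and $\nu=0$ elsewhere. Then $\sum_a\nu_a\le D$, and the new rates satisfy $\pi\le\pi'\le\lambda(\pi+\nu)$. By Lemma 4(a), the step multiplies the ratio by at most $C^D\lambda^{D/2}$. All $L$ freezing steps multiply it by at most $C^{DL}(K\Gamma)^{D/2}$.

*The final state.* At level $L$ we have shown
$$\frac{\Phi_s(J,\pi)}{|\mathcal W|}\le\frac{k^{D/2}\exp(CD(\ln k)^{2/3})}{|\mathcal W_0|}. \tag{2}$$
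Each $w\in\mathcal W$ is a vertex of $\mathcal A$ in $\Omega_J$, and we bound its term in the potential from below.

The set $\mathrm{On}(w)\setminus J$ consists of at most $D$ tight constraints. By the invariant, the unfrozen nodes active at $w$ have total capacity at most $D/(K\rho_L)\le\lambda D/K$. By properties 1 and 2, at most that many tight constraints have an unfrozen end. Their rates multiply to at least $k^{-2\lambda D/K}\ge e^{-D}$. Every other tight constraint has rate at least $1/(\lambda LK)$.

The set $\mathrm{In}(w)\setminus J$ contains only copies. By the invariant, those frozen in any one step have total rate at most $D$, and so do the unfrozen ones. The term of $w$ is thus at least
$$(e\lambda LK)^{-D}e^{-2(L+1)D}\ge\exp\bigl(-CD(\ln k)^{2/3}\bigr).$$
This bounds the left side of (2) from below and proves the lemma. ∎

### 3.4 The Number of Vertices

**Theorem 6 (Vertex Bound).** *There is an absolute constant $C_0$ such that, with*
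$$c^*=\min\bigl\{c,\ k\,e^{C_0(\ln k)^{2/3}}\bigr\},$$
*the polytope of $n$ examples has at most $(Cc^*)^{D/2}\binom n{\le D/2}$ vertices.*

*Proof.* First let $n\le D$. Lemma 2 bounds the number of vertices by $2\binom{cD+2D}{\le D/2}\le(Cc)^{D/2}$. This suffices for bounded $k$. For large $k$, Lemmas 3 and 5 give the other term of the minimum. So there are at most $(Cc^*)^{D/2}$ vertices, and at most $2^D$ times as many faces.

For general $n$, the hyperplanes defining a face of codimension at most $D/2$ come from the box and from at most $D/2$ examples. They also define a face of the polytope of those examples. Sum over the choices of examples and apply Lemma 2. ∎

## 4 Generalization Bounds

### 4.1 Growth Function-Based Bounds

The *error set* of $h$ on a sample is the set of indices of the examples on which it errs. We count error sets by the sampling method of Clarkson and Shor [CS89]. In fixed dimension, a related count for arrangements of polytopes is due to Aronov, Bern and Eppstein (see [AS00]).

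**Lemma 6.** *On any $n$ examples, the number of error sets of size at most $r$ is at most*
$$\left[C\Bigl(1+\frac rD\Bigr)\sqrt{c^*\Bigl(1+\frac n{D+r}\Bigr)}\right]^D.$$

*Proof.* Discard examples with $x_t=0$, on which all hypotheses agree. Choose one representative $w$ for each error set, and a box containing the representatives. Take the offset of $(i,j,t)$ slightly negative if $i<j$ and slightly positive otherwise. Then a representative has positive slack on the constraints it respects, and negative slack on the others.

For an error set $E$, consider the points of the box that lie in $K_t$ for all $t\notin E$ and outside the interior of $K_t$ for all $t\in E$. This set is compact and nonempty. Let $v$ be a point of it farthest from the origin, and put
$$O(v)=\{t:v\notin K_t\},\qquad T(v)=\{t:v\in\partial K_t\}.$$
Then $O(v)\subseteq E\subseteq O(v)\cup T(v)$, and $|T(v)|\le D$ by general position. So one point $v$ serves at most $2^D$ error sets. Moreover, $v$ is a vertex of the polytope of $T(v)$. Otherwise it could move in both directions along a line within the set, and one direction would increase its norm.

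Keep each example independently with probability $\zeta=D/(D+r)$. If $|E|\le r$, then $v$ is a vertex of the polytope of the kept examples with probability at least $\zeta^D(1-\zeta)^r\ge(\zeta/e)^D$. By Theorem 6, the expected number of vertices of that polytope is at most
$$(Cc^*)^{D/2}\sum_{j\le D/2}\frac{(n\zeta)^j}{j!}\le(Cc^*)^{D/2}e^D\Bigl(1+\frac{n\zeta}D\Bigr)^{D/2}.$$
Multiplying by $(2e/\zeta)^D$ gives the lemma. ∎

Write $\kappa=\sqrt{c^*/p}$. The next lemma uses Dudley's sampling argument [Dud78], in the spirit of shallow packing bounds [DEG16].

**Lemma 7.** *Let $p,\alpha\in(0,1]$. Suppose $M$ error sets on $n$ examples have size at most $2pn$ and pairwise symmetric differences larger than $\alpha pn$. Then $M\le[C(\kappa/\alpha)\ln(2\kappa/\alpha)]^D$.*

*Proof.* Let $z=\ln(2M)/D$, and draw $n'=\lceil2Dz/(\alpha p)\rceil$ of the examples with replacement. With probability at least $7/8$, all $M$ sets have different traces. By Markov's inequality, with probability at least $1/2$, at least half of the traces have size at most $8pn'$. Lemma 6 then gives $e^z\le C\kappa(1+z)/\alpha$. Hence $z\le C\ln(2\kappa/\alpha)$, and substituting this on the right proves the claim. ∎

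**Lemma 8.** *Let $p\in(0,1]$ and $u\ge D$. The probability that some $h$ has $p/2<err(h)\le p$ and $m\,I(err(P,h),err(h))\ge u$ is at most $\kappa^D(2u/D)^{CD}e^{-u}$.*

*Proof.* We combine a large ghost sample [Dev82] with chaining [Dud78]. We may assume $\ln\kappa\le u/D$. Let $\beta=1/\lceil7(u/D)^2\rceil$, and extend $P$ to $n=m/\beta^2$ independent examples.

Suppose $h$ is as in the statement, and let $\Delta=err(h)-err(P,h)$. By (1), $\Delta\ge\sqrt{pu/(8m)}$. By Chebyshev's inequality, with probability at least $1/2$ its error rate on the new examples is within $2\beta\sqrt{p/m}\le6\beta\Delta$ of $err(h)$. Its error set $E$ on all $n$ examples then satisfies
$$\bigl|\,|E|/n-err(h)\bigr|\le7\beta\Delta. \tag{3}$$
At the price of a factor two, we may therefore require (3).

Condition on the multiset of $n$ examples, so that $P$ occupies a uniformly random $m$-subset $S$. Put $Z(G)=|G|/n-|G\cap S|/m$. Hoeffding's bounds for sampling without replacement [Hoe63] give, for every fixed $G$,
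$$\Pr\Bigl[m\,I\Bigl(\tfrac{|G\cap S|}m,\tfrac{|G|}n\Bigr)\ge z\Bigr]\le e^{-z},\qquad \Pr\bigl[m|Z(G)|>z\bigr]\le2e^{-2z^2/|G|}. \tag{4}$$
The second bound, for $z>0$, uses the symmetry of $|G\cap S|$ in $G$ and $S$.

Let $\mathcal F$ be the family of error sets of size at most $2pn$. It contains $E$. For $j\ge0$, let $\mathcal F_j$ be a maximal subfamily with pairwise symmetric differences larger than $\beta^44^{-j}pn=\beta^24^{-j}pm$. Then $\mathcal F_j=\mathcal F$ for large $j$. By Lemma 7,
$$|\mathcal F_0|\le\kappa^D(2u/D)^{CD},\qquad\ln|\mathcal F_j|\le C(j+1)u .$$

Link each member of $\mathcal F_{j+1}$ to a nearest member of $\mathcal F_j$, and apply (4) to the two set differences. Except with probability $e^{-u}$, for all $j$ every such link changes $Z$ by at most $C\beta2^{-j}\sqrt{(j+1)pu/m}$. Following the links from $E$ then leads to some $E_0\in\mathcal F_0$ with
$$Z(E_0)\ge(1-C\beta)\Delta,\qquad|E_0|/n\le(1+C\beta)\,err(h).$$
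By Lemma 1,
$$m\,I\bigl(|E_0\cap S|/m,\ |E_0|/n\bigr)\ge(1-C\sqrt\beta)u\ge u-CD.$$
By (4), such a member of $\mathcal F_0$ exists with probability at most $|\mathcal F_0|e^{CD-u}$. ∎

**Theorem 7 (Main Bound).** *Let $P$ consist of $m$ independent examples from any distribution whose labels have at most $c$ pairs, and let $0<\delta<1$. With probability at least $1-\delta$, every linear sorting function $h$ with $err(h)>0$ satisfies*
$$m\,I\bigl(err(P,h),err(h)\bigr)\le\Lambda+CD\ln\Bigl(2+\frac\Lambda D\Bigr),\qquad \Lambda=\frac D2\ln\frac{c^*}{err(h)}+\ln\frac1\delta .$$
*Here $D=(k-1)d$ and $c^*=\min\{c,\ k\,e^{C_0(\ln k)^{2/3}}\}$.*

*Proof.* For $i\ge0$ let $\Lambda_i=\frac D2\ln(2^ic^*)+\ln\frac1\delta$. Apply Lemma 8 with $p=2^{-i}$ and $u=\Lambda_i+C_1D\ln(2+\Lambda_i/D)$. For a large absolute constant $C_1$, the failure probability is at most
$$\delta\,(2+\Lambda_i/D)^{-C_1/2}\le\frac\delta{(i+1)(i+2)}.$$
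These bounds sum to $\delta$. Finally, $\Lambda_i\le\Lambda$ whenever $err(h)\le2^{-i}$. ∎

Write $F(\Lambda)=\Lambda+CD\ln(2+\Lambda/D)$. This is $(1+o(1))\Lambda$ as $\Lambda/D\to\infty$.

**Corollary 1.** *With probability at least $1-\delta$, every $h$ satisfies*
$$err(h)\le err(P,h)+\sqrt{\frac{F\bigl(\frac D2\ln c^*+\ln\frac1\delta\bigr)}{2m}} .$$
*If $0<\varepsilon\le1$ and $m\varepsilon\ge F\bigl(\frac D2\ln\frac{c^*}\varepsilon+\ln\frac1\delta\bigr)$, then on the same event every consistent $h$ has $err(h)\le\varepsilon$.*

*Proof.* Let $p=err(h)$ and $\Delta=p-err(P,h)>0$. By (1), $2m\Delta^2\le4\phi(p)F(\Lambda)$. Removing $\frac D2\ln\frac1p$ from $\Lambda$ changes $F$ by at most $CD\ln\frac1p$. Since $4\phi(p)\le\min(1,4p)$ and $p\ln\frac1p\le1$, the first claim follows after enlarging the constant in $F$. The second follows from $I(0,p)\ge p$. ∎

### 4.2 Matching Lower Bounds

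**Lemma 9.** *For large $b$, let $b'=\lfloor b-b/\ln b\rfloor$ and $M=\lfloor b/\ln^3b\rfloor-1$. There are maps $\psi_1,\dots,\psi_{b'}:\{1,\dots,b\}\to\{0,\dots,M\}$ with the following property. For every $\sigma\in\{0,\dots,M\}^{b'}$, there are distinct $i_1,\dots,i_{b'}$ with $\psi_j(i_j)=\sigma_j$ for all $j$.*

*Proof.* Choose the maps at random. If Hall's condition fails, there are $r$ indices $j$, values $\sigma_j$, and a set of size $r-1$ containing all the corresponding sets $\psi_j^{-1}(\sigma_j)$. There are at most $b^{3r}$ such choices. Each has probability at most $e^{-r(b-b')/(M+1)}\le e^{-r\ln^2b}$. The sum over $r\ge1$ is less than one. ∎

**Theorem 8 (Sharpness).** *For every $\eta\in(0,\frac12)$ there is $k_0$ such that the following holds. Let $d\ge3$, $k\ge k_0$, $0\le q<p\le\frac12$ and $\min(c,k)/p\ge k_0$. Put*
$$H_0=\frac D2\ln\frac{\min(c,k)}p,\qquad m=\left\lfloor\frac{(1-\eta)H_0}{I(q,p)}\right\rfloor .$$
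*There is a distribution with at most $c$ pairs per label, on which some hypothesis has zero error, such that with probability at least $1-\eta$ some $h$ has*
$$(1-\eta)p\le err(h)\le p\qquad\text{and}\qquad err(P,h)\le\frac qp\,err(h).$$

*Proof.* Placing points on circles in independent planes is a known device for single halfspaces; see [KL26]. We first find about $D/2$ such planes and then couple them through the labels.

*Pointers.* Reserve six classes with weights $-e_\gamma$ and $-e_3-e_\gamma$, for $\gamma=1,2,3$, where the $e_\gamma$ are coordinate vectors. Pair off the other classes into *modules*. The two classes of a module have weights $u$ and $v-e_3$, with $u,v\in\mathbb R^d$ near zero.

A *pointer* consists of two classes $(i,i')$ and three distinct coordinates $\alpha,\beta,\gamma$, such that $z=w_i-w_{i'}$ equals $e_\gamma$ when $u=v=0$. Its *position* is $(z_\alpha,z_\beta)/z_\gamma$. Using the reserved classes, we get pointers whose positions have linear part $(u_\alpha,u_\beta)$ or $(v_\alpha,v_\beta)$, for any $\alpha\ne\beta$. The two classes of the module give one with linear part $(u_1-v_1,u_2-v_2)$.

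Choose $d$ types of pointers, the same in every module. For even $d$, pair off the coordinates of $u$ and those of $v$. For odd $d$, take
$$(u_2,u_3),\qquad(v_1,v_3),\qquad(u_1-v_1,u_2-v_2),$$
and pair off the coordinates $4,\dots,d$ of each vector. The $2d$ linear forms are independent. By the inverse function theorem, the positions can be set independently anywhere in a small disc around the origin, with every $z_\gamma>0$.

Given a type and an open halfplane, there is an $x$ such that $z\cdot x>0$ exactly when the position lies in the halfplane. Label $x$ with the pairs $(i',i)$ of any set of pointers of that type. These pairs form a partial order. If no position is on the boundary, an error occurs exactly when one of the chosen pointers lies in the halfplane.

*Slots.* Let $M_0$ be large in terms of $\eta$, and let $b_0$ be large in terms of both. Put $b=\min(c,\lfloor k/\ln k\rfloor)$ and $W=\lfloor1/p\rfloor$. For now assume $b\ge b_0$, and take $b'$, $M$ and the $\psi_j$ from Lemma 9. Divide the modules into groups of $b$, ignoring any remainder.

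Place marks $(j,\omega)$, for $1\le j\le b'$ and $0\le\omega\le W$, in lexicographic order on a quarter circle around the origin inside the disc. A line strictly separates any run of consecutive marks from the other marks and the origin.

Fix a group and a type, and number its pointers $1,\dots,b$. For any choice of $\sigma_j\in\{0,\dots,M\}$ and $\omega_j\in\{0,\dots,W\}$, we can put pointer $i_j$ at the mark $(j,\omega_j)$ and the remaining pointers at the origin. For each $j$ define two distributions of examples, called *slots*.

- In the first, draw $U\subseteq\{1,\dots,M\}$ by including each element independently with probability $p$. Use the halfplane cutting off the marks $(j,\cdot)$ and the pointers $\psi_j^{-1}(U)$. An error occurs exactly when $\sigma_j\in U$.
- In the second, choose each $\omega\in\{1,\dots,W\}$ with probability $p$. Use the halfplane cutting off $(j,\omega)$ and all $b$ pointers. An error occurs exactly when $\omega_j=\omega$. With the remaining probability, use the empty label.

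Thus a slot has a zero option, with error $0$, and $M'$ other options, each with error $p$. Here $M'$ is $M$ or $W$. Every combination of options, over all slots, groups and types, is realized by a linear sorting function.

If $b<b_0$, reset $b=b'=1$ and omit the first kind of slot. If $W<M_0$, omit the second kind. Let $H$ be the sum of $\ln M'$ over the slots. For large $b_0$ and $k_0$, the number of triples (group, type, $j$) lies between $(1-\eta/8)D/2$ and $D/2$. Each triple contributes at most $\ln(\min(c,k)/p)$ to $H$, and at least $(1-\eta/8)\ln(\min(c,k)/p)-O_\eta(1)$. So for large $k_0$,
$$(1-\eta/2)H_0\le H\le H_0 .$$
Our distribution picks each slot with probability $(\ln M')/H$ and draws an example from it.

*One slot.* Let $\mu=m(\ln M')/H$ be the expected number of examples from a slot, and let $\Delta=p-q$. By the choice of $m$,
$$\tfrac14\ln M'\le\mu\,I(q,p)\le(1-\eta/2)\ln M'. \tag{5}$$
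By (1), $\mu\Delta^2/p\ge\frac1{16}\ln M_0$. Call the slot *good* if some nonzero option errs on at most $q\mu$ of its examples.

Fix a small $\xi=\xi(\eta)>0$ and put $\tau=16/(\xi^2\ln M_0)$. By Chebyshev's inequality, the slot receives $N\le\mu(1+\xi\Delta/p)$ examples, except with probability $\tau$. Condition on such an $N$, and let $\theta=\Pr[\mathrm{Bin}(N,p)\le q\mu]$.

Put $q'=\max(0,q-2\xi\Delta)$. Either $q'=0$ or $Nq'\le\mu(q-\xi\Delta)$. In both cases $\Pr[\mathrm{Bin}(N,q')\le q\mu]\ge1-\tau$, again by Chebyshev's inequality. The data processing inequality for relative entropy and Lemma 1 give
$$(1-\tau)\ln\frac1\theta\le N\,I(q',p)+\ln2\le\frac{1+\xi}{1-25\sqrt{2\xi}}\,\mu\,I(q,p)+\ln2 .$$
Choosing $\xi$ small and then $M_0$ large, (5) yields $\theta\ge(M')^{-1+\eta/4}$.

Given $N$, the error counts of the options are independent in a slot of the first kind. In a slot of the second kind they are multinomial, hence negatively associated [JP83]. In either case, the probability that all of them exceed $q\mu$ is at most $(1-\theta)^{M'}\le\exp(-M_0^{\eta/4})$. So for large $M_0$, each slot is good with probability at least $1-\eta^2$.

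By Markov's inequality, with probability at least $1-\eta$ the good slots have total mass $g\ge1-\eta$. Choose a successful option in each good slot and the zero option elsewhere. The resulting $h$ has $err(h)=pg$ and $err(P,h)\le qg$. ∎

By Lemma 1, this hypothesis has $m\,I(err(P,h),err(h))\ge(1-C\sqrt\eta)H_0$. Since $\ln c^*=(1+o(1))\ln\min(c,k)$ as $k\to\infty$, the coefficient $\frac12$ in Theorem 7 cannot be lowered. Taking $p=\frac12$ with $q$ close to $p$, or taking $q=0$, shows that both parts of Corollary 1 are asymptotically exact for fixed $\delta$.

**Corollary 2.** *For arbitrary labels, the error sets of linear sorting functions have VC-dimension $(\frac12+o(1))\,kd\log_2k$ as $k\to\infty$, uniformly in $d\ge3$.*

*Proof.* If $n$ examples are shattered, Lemma 6 with $r=n$ gives $n/D\le\frac12\log_2c^*+\log_2(1+n/D)+C$. This is the upper bound. Conversely, each slot of the first kind supplies $\lfloor\log_2M\rfloor$ examples, whose sets $U$ test the lowest binary digits of $\sigma_j$. These examples are jointly shattered. There are $(1-o(1))D/2$ such slots, and $\log_2M=(1-o(1))\log_2k$. ∎

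## 5 Conclusions

The complexity term for uniform convergence in constraint classification is asymptotically $\frac12kd\ln(\min(c,k)/p)$ at error level $p$. The upper bound holds for all $k$, $d$ and $m$, and so for the output of any learning algorithm. The matching lower bound needs $d\ge3$, large $k$ and $p\le\frac12$, and it chooses its labels freely among those with at most $c$ pairs. We make no claim of optimality for $d\le2$, or for narrower label sets such as winner-take-all labels alone.
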